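\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\nmin}{n_{\min}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Universal bounds on the bias of degree-preserving network randomisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Edge swapping without a mobility correction favours networks on which many swaps can be executed. We determine, up to absolute constants, how far this can distort a hypothesis test. We prove that for every directed, nondirected or bipartite degree sequence, the spectral radius of the graph of swaps is at most an absolute constant $C$ times its \emph{minimum} degree. It follows that if an event has probability $p$ in the uniform ensemble and $q$ under `accept all' swapping, then $p/C\le q\le C\sqrt p$, whatever the size, density or degree heterogeneity of the network, and however small $p$ is. For an arbitrary target measure, such as one with prescribed degree-degree correlations, omitting the correction understates probabilities by a factor of at most $C/\alpha$, where $\alpha$ is the acceptance rate of the process. Split flow networks show that the square root and the factor $1/\alpha$ are both necessary.
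\end{abstract}
\maketitle

\section{Introduction}

A feature of an observed network is usually called significant if it is rare among networks with the same degrees. The comparison networks are commonly produced by repeated edge swaps. Such null models underlie the detection of motifs in transcription networks \cite{ShenOrr}, the study of degree correlations in protein networks \cite{Maslov}, and the analysis of species co-occurrence in ecology \cite{Stone}.

If one executes a randomly chosen admissible swap at every step, each network $\bc$ is visited in proportion to its \emph{mobility} $n(\bc)$, the number of swaps that it admits. This bias was noted in \cite{Rao}, and remedies are given in \cite{Rao,Zaman,Miklos,Artzy}. Coolen, De Martino and Annibale \cite{Coolen} derived acceptance probabilities that remove it for nondirected graphs and any target measure. Roberts and Coolen \cite{Roberts} did the same for directed graphs.

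Much less is known about the damage done when the correction is left out. The papers \cite{Coolen,Roberts} bound the largest and smallest mobility by moments of the degree sequence, and conclude that the bias is harmless in large sparse networks with narrow degree distributions. They also exhibit degree sequences for which the ratio of these two mobilities is unbounded. Simulations on real data have shown little bias \cite{Milo,Roberts}, but Roberts and Coolen warn that this may not persist for denser networks or non-flat target measures. They also ask how informative small $p$-values are. For small $p$-values an additive error estimate is of no use, since it says nothing about events that are rarer than the error. One needs a bound on ratios of probabilities.

In combinatorics the mobility is the vertex degree of the interchange graph \cite{Brualdi}, or realisation graph. Upper bounds on its maximum are given in \cite{Qian}, and exact formulae for individual graphs in \cite{Schvollner}. Rapid mixing of swap chains for all degree sequences has recently been proved for bipartite graphs \cite{Fu} and announced for nondirected graphs \cite{OpenAI}. Those results concern the speed of equilibration, not the bias of the state that is reached. We are not aware of any earlier bound on the ratio of mean to minimum mobility that is uniform over degree sequences.

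In this paper we prove such a bound, in a stronger spectral form that covers all target measures at once. We first state it and deduce its consequences for $p$-values. We then prove it for bipartite graphs, where it also gives an explicit estimate of the mobility from the degrees, and transfer it to directed and nondirected graphs. Finally we show on simple examples that the consequences are optimal up to constants.

\section{Edge swap processes without mobility correction}

\subsection{Edge swap moves}

We consider three kinds of ensemble $\Omega$, all with labelled nodes.
\begin{enumerate}
\item \emph{Bipartite:} all binary matrices with given row and column sums. A move, called a square swap, complements a $2\times2$ submatrix of the form $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We call such a submatrix a checkerboard. This case includes directed graphs in which self-interactions are permitted.
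\item \emph{Directed:} all directed graphs without self-interactions that have given in- and out-degrees, with $c_{ij}=1$ meaning $i\to j$. The moves are the square swaps on four distinct nodes and the triangle swaps, which reverse a directed 3-cycle none of whose links is reciprocated. We write $n=n_\square+n_\triangle$. This is the setting of \cite{Roberts}.
\item \emph{Nondirected:} all simple graphs with given degrees. A move exchanges the links and non-links of a 4-cycle on which they alternate.
\end{enumerate}
In each case the moves connect $\Omega$ \cite{Ryser,Rao,Fulkerson}. We assume $|\Omega|\ge2$, so that $\nmin=\min_{\bc\in\Omega}n(\bc)\ge1$.

The \emph{swap graph} has vertex set $\Omega$ and adjacency matrix $M$, with $M_{\bc\bc'}=1$ if one move turns $\bc$ into $\bc'$. Its vertex degrees are the mobilities. We write $\rho$ for the largest eigenvalue of $M$, which is also its operator norm. Any graph has $\rho\ge\nmin$. Our main result is a converse for swap graphs.

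\medskip\noindent\textbf{Theorem.} \emph{For every degree sequence,}
\begin{equation}
\rho\le C\,\nmin ,
\label{main}
\end{equation}
\emph{with $C=173$ for bipartite, $C=2262$ for directed and $C=17992$ for nondirected graphs.}

\subsection{From the spectral radius to $p$-values}

Let $p(\bc)=Z^{-1}e^{-H(\bc)}$ be any target measure on $\Omega$, with averages $\bra\cdots\ket$. An \emph{uncorrected process} draws one of the $n(\bc)$ available moves uniformly and accepts it with a probability $A(\bc'|\bc)>0$ that obeys
\[
p(\bc)A(\bc'|\bc)=p(\bc')A(\bc|\bc').
\]
The Metropolis and Glauber rules are of this type. So is `accept all' swapping, for which $p$ is flat and $A\equiv1$. By detailed balance the stationary measure is
\begin{equation}
q(\bc)=\frac{n(\bc)\,p(\bc)}{\bra n\ket}.
\label{q}
\end{equation}
Let $\alpha$ be the fraction of moves accepted in the stationary state. Since $p(\bc)A(\bc'|\bc)\le\min\{p(\bc),p(\bc')\}$, and $\sqrt p$ is a unit vector,
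\[
\alpha\bra n\ket=\sum_{\bc\bc'}M_{\bc\bc'}\,p(\bc)A(\bc'|\bc)\le\sum_{\bc\bc'}M_{\bc\bc'}\sqrt{p(\bc)p(\bc')}\le\rho .
\]
Combining this with (\ref{main}) and (\ref{q}) gives, for every target measure and every event $\cE\subseteq\Omega$,
\begin{equation}
p(\cE)\le\frac{C}{\alpha}\,q(\cE).
\label{alpha}
\end{equation}

Suppose next that no move changes $H$ by more than $J$. Then $p(\bc)\le e^{J/2}\sqrt{p(\bc)p(\bc')}$ whenever $M_{\bc\bc'}=1$, so
\[
\sum_{\bc\in\cE}n(\bc)p(\bc)\le e^{J/2}\sum_{\bc\in\cE}\sum_{\bc'}M_{\bc\bc'}\sqrt{p(\bc)p(\bc')}\le e^{J/2}\rho\sqrt{p(\cE)} .
\]
Taking $\cE=\Omega$ gives $\bra n\ket\le e^{J/2}\rho$. Since also $\bra n\ket\ge\nmin$, we obtain from (\ref{main}) and (\ref{q})
\begin{equation}
\frac{p(\cE)}{Ce^{J/2}}\le q(\cE)\le Ce^{J/2}\sqrt{p(\cE)} .
\label{twosided}
\end{equation}
For `accept all' swapping $J=0$. If $\cE$ is the event that a test statistic is at least as large as its observed value, then $p(\cE)$ is the true $p$-value and $q(\cE)$ is the one that the uncorrected process reports in equilibrium.

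\subsection{Calculation of the mobility from row overlaps}
\label{sec:overlaps}

Until Section \ref{sec:transfer} we work with a bipartite ensemble of $N\times L$ matrices. We order the row sums as $r_1\ge\dots\ge r_N$ and the column sums as $s_1\ge\dots\ge s_L$. Define
\[
\Delta_{ij}=|r_i-r_j|,\qquad t_{ij}(\bc)=\min(r_i,r_j)-\sum_l c_{il}c_{jl}.
\]
Note that $t_{ii}=0$. For $i<j$ there are $t_{ij}$ columns with $(c_{il},c_{jl})=(0,1)$, and $t_{ij}+\Delta_{ij}$ columns with $(c_{il},c_{jl})=(1,0)$. Hence, as in the checkerboard score of \cite{Stone},
\begin{equation}
n(\bc)=\sum_{i<j}t_{ij}(t_{ij}+\Delta_{ij}).
\label{mobility}
\end{equation}
The sum of the $t_{ij}$ is the same for all $\bc\in\Omega$, and so is its analogue for columns:
\[
T_{\rm r}=\sum_{i<j}t_{ij}=\sum_{i<j}r_j-\sum_l\binom{s_l}{2},\qquad
T_{\rm c}=\sum_{l<l'}s_{l'}-\sum_i\binom{r_i}{2}.
\]
The $t_{ij}$ are nonnegative integers, so (\ref{mobility}) and its transpose give
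\begin{equation}
T_{\rm r}\le\nmin,\qquad T_{\rm c}\le\nmin .
\label{T}
\end{equation}

We also need the slack in the Gale--Ryser inequalities \cite{Gale,Ryser}. For real $x\in[0,L]$ put
\[
U(x)=\sum_i\min(r_i,x),\qquad V(x)=\int_0^x s_{\lceil y\rceil}\,dy,\qquad \phi(x)=U(x)-V(x).
\]
Both $U$ and $V$ are concave and piecewise linear, and $\phi(0)=\phi(L)=0$. Every $\bc\in\Omega$ splits $\phi$ into contributions of single rows:
\begin{equation}
\phi(x)=\sum_iu_i(x),\qquad u_i(x)=\min(r_i,x)-\int_0^xc_{i,\lceil y\rceil}\,dy .
\label{u}
\end{equation}
Each $u_i$ is nonnegative and 1-Lipschitz, and vanishes at $0$ and $L$. For an integer $x\le r_i$, the value $u_i(x)$ is the number of zeros of row $i$ in the first $x$ columns. For an integer $x\ge r_i$, it is the number of ones of row $i$ beyond column $x$.

We call the position $(i,l)$ \emph{inner} if $l\le r_i$, and \emph{outer} otherwise. Row $i$ then has $h_i=u_i(r_i)$ inner zeros and equally many outer ones.

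\section{Bounds on the mobility and on the spectral radius}

\subsection{A lower bound on the mobility}

Row $i$ has its ones in $r_i$ columns, whose sums add up to at most $V(r_i)$. Therefore every $\bc\in\Omega$ obeys
\[
\sum_jt_{ij}=U(r_i)-\sum_lc_{il}s_l\ge\phi(r_i).
\]
Write $z_+=\max(z,0)$. For $t,\Delta,\theta\ge0$, completing the square gives
\[
t(t+\Delta)\ge\theta t-\tfrac14(\theta-\Delta)_+^2\ge\theta t-\tfrac14\theta(\theta-\Delta)_+ .
\]
Summing over $j$ we find, for every $\theta\ge0$,
\begin{equation}
\sum_jt_{ij}(t_{ij}+\Delta_{ij})\ge\theta\Big[\phi(r_i)-\frac14\sum_j(\theta-\Delta_{ij})_+\Big].
\label{rowbound}
\end{equation}
The last sum includes $j=i$, so it increases continuously and strictly from $0$ to $\infty$ with $\theta$. We may thus define $\lambda_i\ge0$ and $S$ by
\begin{equation}
\sum_j(\lambda_i-\Delta_{ij})_+=2\phi(r_i),\qquad S=\sum_i\lambda_i\phi(r_i).
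\label{lambda}
\end{equation}
These depend on the degrees only. Choosing $\theta=\lambda_i$ in (\ref{rowbound}) and summing over $i$ gives $2n(\bc)\ge S/2$. Hence
\begin{equation}
S\le4\nmin .
\label{S}
\end{equation}

\subsection{Reduction of the spectral radius to a counting problem}

The largest mobility can be far greater than $\rho$, so it is not enough to count all swaps. We will show that it suffices to count those whose four positions are all inner or all outer. We use the familiar factorisation of swaps into raising and lowering operators on a pair of rows; the underlying two-row decomposition also appears in \cite{Carstens,Fu}.

Consider the Euclidean space with one orthonormal basis vector for each binary $N\times L$ matrix, with no restriction on its sums. Let $\psi$ be a unit vector supported on $\Omega$, and write $[B]=\psi^\dagger B\psi$ for an operator $B$.

For $i<j$, let $e^l_{ij}$ be the operator that changes $(c_{il},c_{jl})$ from $(0,1)$ to $(1,0)$, and that annihilates matrices with $(c_{il},c_{jl})\ne(0,1)$. For $l\neq l'$, the product $(e^{l'}_{ij})^\dagger e^l_{ij}$ executes the swap in rows $i,j$ and columns $l,l'$ if column $l$ reads $(0,1)$ and column $l'$ reads $(1,0)$, and gives zero otherwise. For $l=l'$ it is the indicator that column $l$ reads $(0,1)$. For any set $Z$ of columns we therefore have
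\begin{equation}
\Big\|\sum_{l\in Z}e^l_{ij}\psi\Big\|^2=[M_{ij}^Z]+[t_{ij}^Z].
\label{square}
\end{equation}
Here $M^Z_{ij}$ is the part of $M$ formed by the swaps in rows $i,j$ with both columns in $Z$. The diagonal operator $t_{ij}^Z$ counts the columns in $Z$ that read $(0,1)$.

For each pair $i<j$ we divide the columns into
\[
Z_1=\{l\le r_j\},\qquad Z_2=\{r_j<l\le r_i\},\qquad Z_3=\{l>r_i\},
\]
and we put $M_k=\sum_{i<j}M_{ij}^{Z_k}$. Thus $M_1$ consists of the swaps with four inner positions, and $M_3$ of those with four outer positions. The swaps in $M_2$ have two inner positions in one row and two outer positions in the other. We apply (\ref{square}) to the set of all columns and to each $Z_k$, use $\|v_1+v_2+v_3\|^2\le3\sum_k\|v_k\|^2$, and sum over $i<j$. This gives
\begin{equation}
[M]+T_{\rm r}\le3\big([M_1]+[M_2]+[M_3]+T_{\rm r}\big).
\label{three}
\end{equation}

To remove $M_2$ we group its swaps by columns instead. For $l<l'$, let $f^i_{ll'}$ change $(c_{il},c_{il'})$ from $(0,1)$ to $(1,0)$ and annihilate all other matrices. Define
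\[
X_{ll'}=\sum_{i:\,r_i\ge l'}f^i_{ll'},\qquad Y_{ll'}=\sum_{j:\,r_j<l}f^j_{ll'} .
\]
The first sum runs over the rows in which both positions are inner, and the second over those in which both are outer. Consequently
\begin{equation}
[M_2]=\sum_{l<l'}[X_{ll'}^\dagger Y_{ll'}+Y_{ll'}^\dagger X_{ll'}]
\le\sum_{l<l'}\big(\|X_{ll'}\psi\|^2+\|Y_{ll'}\psi\|^2\big)\le[M_1]+[M_3]+T_{\rm c}.
\label{M2}
\end{equation}
The last step is the transpose of (\ref{square}). The off-diagonal terms of $\sum X^\dagger X$ and $\sum Y^\dagger Y$ are exactly $M_1$ and $M_3$. Their diagonal terms count rows reading $(0,1)$ in columns $(l,l')$, each at most once, and the total number of these over all $l<l'$ is $T_{\rm c}$.

We now count the swaps in $M_1+M_3$ that can act on a given $\bc$. A swap of $M_1$ in rows $i<j$ is determined by its two zeros. There are at most $h_j$ choices in row $j$ and $u_i(r_j)$ in row $i$. A swap of $M_3$ is determined by its two ones, with at most $h_i$ choices in row $i$ and $u_j(r_i)$ in row $j$. By (\ref{u}) the total is at most
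\[
\sum_{i<j}\big(h_ju_i(r_j)+h_iu_j(r_i)\big)\le\sum_ih_i\,\phi(r_i)=:D(\bc).
\]
Since $M_1+M_3$ is symmetric and $2\psi(\bc)\psi(\bc')\le\psi(\bc)^2+\psi(\bc')^2$, it follows that $[M_1+M_3]\le\sum_\bc\psi(\bc)^2D(\bc)$. Together with (\ref{three}) and (\ref{M2}) this yields
\begin{equation}
[M]\le6\sum_{\bc\in\Omega}\psi(\bc)^2D(\bc)+2T_{\rm r}+3T_{\rm c}.
\label{operator}
\end{equation}

\subsection{Solution of the counting problem}

We next show that $D(\bc)\le7S$ for every $\bc\in\Omega$. An individual $h_i$ may greatly exceed $\lambda_i$, so the comparison cannot be made row by row. We group the rows by means of chords of $U$ that stay above $V$. Cutting a concave potential by tangent lines in this way is reminiscent of the construction of Chacon and Walsh \cite{Chacon}.

For an interval $I=(a,b)\subseteq(0,L)$, let $g_I$ be $U$ minus the affine function that agrees with $U$ at $a$ and $b$. On $[a,b]$ the function $g_I$ is nonnegative. We call $I$ \emph{admissible} if $g_I\le\phi$ on $[a,b]$, that is, if the chord lies on or above $V$. Admissible intervals have four properties.

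\begin{enumerate}
\item[(i)] \emph{A subinterval of an admissible interval is admissible, and so is any interval that contains no $r_i$.}

By concavity of $U$, shortening the interval raises the chord. If $I$ contains no $r_i$, then $g_I=0$ on $I$.

\item[(ii)] \emph{If $I$ is admissible and $r_i\in I$, the distance $d$ from $r_i$ to the nearer end of $I$ is at most $\lambda_i$.}

We have $(d-|r-x|)_+=2\min(r,x)-\min(r,x+d)-\min(r,x-d)$. Hence
\[
\sum_j(d-\Delta_{ij})_+=2g_I(r_i)-g_I(r_i+d)-g_I(r_i-d)\le2\phi(r_i),
\]
and the claim follows from (\ref{lambda}).

\item[(iii)] \emph{If $I$ is admissible and $x\in I$, then $g_I(x)^2\le2\sum_{i:\,r_i\in I}\lambda_i\phi(r_i)$.}

Let $G(x,y)=(\min(x,y)-a)(b-\max(x,y))/(b-a)$ be the Green function of $I$, and put
\[
W(x)=\sum_{i:\,r_i\in I}G(x,r_i)\,g_I(r_i)-\tfrac12g_I(x)^2 .
\]
Each row with $r_i\in I$ lowers the slopes of $g_I$ and of $G(\cdot,r_i)$ by one at $x=r_i$. The jumps in $W'$ therefore cancel, and between these points $W''=-(g_I')^2\le0$. So $W$ is concave and vanishes at $a$ and $b$, whence $W\ge0$. Finally $g_I(r_i)\le\phi(r_i)$, and $G(x,r_i)\le\min(r_i-a,b-r_i)\le\lambda_i$ by (ii).

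\item[(iv)] \emph{If $\phi(x)>0$, there is an admissible $I$ containing $x$ with $g_I(x)=\phi(x)$.}

Take an affine function $\gamma\ge V$ on $[0,L]$ with $\gamma(x)=V(x)$. The concave function $U-\gamma$ is positive at $x$. It is nonpositive at $0$ and $L$, where $U=V$. The set on which it is positive is thus an open interval $I$, and the chord of $U$ over $I$ is $\gamma$.
\end{enumerate}

Put $a_0=0$, and let $a_{k+1}$ be the largest $b\le L$ for which $(a_k,b)$ is admissible. The maximum is attained, by continuity. By (i) we have $a_{k+1}\ge\lfloor a_k\rfloor+1$, so the sequence ends at some $a_m=L$. Set $a_{-1}=0$ and $a_{m+1}=L$.

For $0\le k<m$ let $y_k$ be the maximum of $\phi$ on $[a_k,a_{k+1}]$. If $y_k>0$, apply (iv) at a maximiser to obtain an admissible interval $I_k=(a,b)$. It satisfies $a<a_{k+1}$ and $b>a_k$. If $b>a_{k+2}$, then $(a_{k+1},b)$ would be admissible by (i), contrary to the choice of $a_{k+2}$. If $a<a_{k-1}$, then $(a_{k-1},b)$ would be admissible, contrary to the choice of $a_k$. Thus $I_k\subseteq(a_{k-1},a_{k+2})$, and no point lies in more than three of the $I_k$. Property (iii) now gives
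\begin{equation}
\sum_ky_k^2\le6S .
\label{y}
\end{equation}

Assign each row $i$ to a point $a_{k(i)}$ nearest to $r_i$. By (ii) we have $|r_i-a_{k(i)}|\le\lambda_i$. Since $u_i$ is 1-Lipschitz,
\[
h_i\le\lambda_i+u_i(a_{k(i)}).
\]
The last term vanishes if $k(i)$ is $0$ or $m$. For $0<k<m$, the rows assigned to $a_k$ have $\phi(r_i)\le\max(y_{k-1},y_k)$. By (\ref{u}), their values $u_i(a_k)$ add up to at most $\phi(a_k)\le\min(y_{k-1},y_k)$. Using (\ref{y}) we conclude that
\begin{equation}
D(\bc)\le S+\sum_{0<k<m}y_{k-1}y_k\le7S .
\label{D}
\end{equation}

Inserting (\ref{D}) into (\ref{operator}) gives $\rho\le42S+2T_{\rm r}+3T_{\rm c}$. With (\ref{T}) and (\ref{S}) we arrive at
\begin{equation}
\Lambda\le\nmin\le\rho\le173\,\Lambda,\qquad\Lambda=\max\{S/4,\;T_{\rm r},\;T_{\rm c}\}.
\label{bipartite}
\end{equation}
This proves (\ref{main}) for bipartite graphs. The quantity $\Lambda$ is an explicit function of the degrees.

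\subsection{Directed and nondirected graphs}
\label{sec:transfer}

One cannot simply regard a directed graph as a bipartite one. For instance, the complete directed graph has mobility zero, yet its matrix has $\binom N2$ checkerboards, all of which meet the diagonal. The remedy is to choose the diagonal suitably. In Appendix \ref{app} we prove that for every directed graph $\bb$ without self-interactions there is a binary diagonal matrix $\mathbf z$ such that
\begin{equation}
\text{the number of checkerboards of }\bb+\mathbf z\text{ is at most }13\,n(\bb).
\label{fill}
\end{equation}

Let $\Omega$ be a directed ensemble, and let $\bb\in\Omega$ have minimal mobility. Let $\Omega'$ be the bipartite ensemble containing $\bb+\mathbf z$, and mark its quantities with a prime. By (\ref{T}), (\ref{bipartite}) and (\ref{fill}),
\[
\rho'\le173\cdot13\,\nmin,\qquad T_{\rm r}'\le13\,\nmin .
\]
Write $M=M_\square+M_\triangle$. The map $\bc\mapsto\bc+\mathbf z$ embeds the graph of square swaps in the swap graph of $\Omega'$, so $\|M_\square\|\le\rho'$.

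For the triangle swaps, order the nodes by decreasing row sum in $\Omega'$. A reversible triangle of $\bc$ has at least one link $i\to j$ with $i$ before $j$. If $l$ is its third node, then $c_{il}=0$ and $c_{jl}=1$. So column $l$ is one of those counted by $t_{ij}(\bc+\mathbf z)$, and the triple $(i,j,l)$ determines the triangle. Hence $n_\triangle(\bc)\le T'_{\rm r}$ for all $\bc$, and $\|M_\triangle\|\le T'_{\rm r}$. Altogether
\[
\rho\le174\cdot13\,\nmin=2262\,\nmin .
\]

Now let $\Omega$ be a nondirected ensemble, again with $\bb$ of minimal mobility. Viewed as a directed graph with all links reciprocated, $\bb$ admits $2\nmin$ square swaps and no triangle swaps. The ensemble $\Omega'$ obtained from (\ref{fill}) therefore has $\rho'\le173\cdot26\,\nmin$.

Colour the nodes independently and uniformly with two colours. For a colouring $\sigma$, let $M_\sigma$ consist of the moves along whose 4-cycle the colours alternate. Each move has this property with probability $1/8$, so $M$ is $8$ times the average of $M_\sigma$.

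The moves of $M_\sigma$ leave the links within each colour class unchanged. Once those links are fixed, the links between the classes range over a bipartite ensemble, and $M_\sigma$ acts as its swap graph $\Gamma$. In $\Omega'$ the two off-diagonal blocks of $\bc+\mathbf z$ can be varied independently. So the swap graph of $\Omega'$ contains the Cartesian product of $\Gamma$ with itself, whose spectral radius is twice that of $\Gamma$. Hence $\|M_\sigma\|\le\rho'/2$, and
\[
\rho\le4\rho'\le17992\,\nmin .
\]
This completes the proof of (\ref{main}).

\section{Further properties of `accept all' edge swapping}

In this section $p$ is flat. Applying $M$ to the constant vector shows that in all three ensembles
\[
\nmin\le\bra n\ket\le\bra n^2\ket^{1/2}\le\rho\le C\nmin .
\]
A typical network is thus, up to a constant factor, as immobile as its degrees allow. For bipartite ensembles we can say more.

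\subsection{A smaller constant}

Let $r_i\ge r_j$, and condition on all rows other than $i$ and $j$. The set of columns in which these two rows differ is then fixed. Row $i$ takes a uniformly random subset of it, of a fixed size that is at least half the total. Hence $\bra c_{il}\ket\ge\bra c_{jl}\ket$ for every $l$.

It follows that $\bra u_i(x)\ket-\bra u_j(x)\ket$ is a difference of two numbers in $[0,\Delta_{ij}]$. So $|\bra u_i(x)\ket-\bra u_j(x)\ket|\le\Delta_{ij}$ for all $i,j$. At $x=r_i$, equation (\ref{u}) now gives
\[
\sum_j(\bra h_i\ket-\Delta_{ij})_+\le\phi(r_i).
\]
We insert $\theta=\bra h_i\ket$ in (\ref{rowbound}), applied to a matrix of minimal mobility, and sum over $i$. The result is $2\nmin\ge\frac34\bra D\ket$. Inequality (\ref{operator}) with constant $\psi$ then gives $\bra n\ket\le(16+2+3)\nmin$. Thus, for all row and column sums and all events,
\begin{equation}
p(\cE)\le21\,q(\cE).
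\label{21}
\end{equation}
For a particular data set one may replace $21$ by $\bra n\ket/\Lambda$, by (\ref{q}) and (\ref{bipartite}).

\subsection{The relaxation time}

Consider the chain that stays put with probability $\frac12$, and otherwise attempts a swap on a uniformly chosen pair of rows and pair of columns. Fu, Qin and Wang \cite[Theorem 2.2]{Fu} prove that its spectral gap is at least $\binom N2^{-1}\binom L2^{-1}$. Equivalently, the Laplacian $\cL={\rm diag}(n)-M$ obeys $f^\dagger\cL f\ge2\|f\|^2$ whenever $\sum_\bc f(\bc)=0$. For such $f$,
\[
\sum_\bc n(\bc)f(\bc)^2=f^\dagger\cL f+f^\dagger Mf\le(1+\rho/2)\,f^\dagger\cL f .
\]
After division by $\sum_\bc n(\bc)$, the left side is at least the variance of $f$ under $q$, and $f^\dagger\cL f$ becomes the Dirichlet form of the `accept all' chain. The second largest eigenvalue $\mu_2$ of that chain therefore obeys
\begin{equation}
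\frac1{1-\mu_2}\le1+\frac\rho2\le88\,\nmin .
\label{relax}
\end{equation}
The mobility of any one network, such as the observed one, thus bounds the relaxation time in units of executed swaps.

\section{Simple graph examples}

\begin{enumerate}
\item \emph{Split flow networks} \cite{Milo,Roberts}.

Take a source of out-degree $K\ge2$, a sink of in-degree $K$, and $K$ inner nodes with in- and out-degree one. In one graph $\bc_0$ all flow passes through the inner nodes, and $n(\bc_0)=K(K-1)$. The other $K(K-1)$ graphs have a link from source to sink and one link between inner nodes. Each is adjacent to $\bc_0$ and has mobility $2K-3$. For the flat measure we find
\[
p(\bc_0)=\frac1{K^2-K+1},\qquad q(\bc_0)=\frac1{2K-2}.
\]
So $q(\bc_0)/\sqrt{p(\bc_0)}\to\frac12$, and the square root in (\ref{twosided}) cannot be replaced by a larger power.

The example also shows that (\ref{main}) fails with the maximum mobility in place of $\rho$. Here $\rho$ is the larger root of $\rho^2=(2K-4)\rho+K(K-1)$, so $\rho/\nmin\to(1+\sqrt2)/2$.

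\item \emph{Chains of blocks.}

There are $90$ binary $4\times4$ matrices with all row and column sums equal to two. By (\ref{mobility}), the $18$ that have repeated rows have mobility $16$, and the other $72$ have mobility $12$.

Place $m$ such blocks along the diagonal of a larger matrix, with ones above them and zeros below, as in the composition of \cite{Tyshkevich}. The row and column sums force all entries outside the blocks. Hence $\nmin=12m$ and $\bra n\ket=64m/5$, and the event $\cE=\{n=\nmin\}$ has $p(\cE)/q(\cE)=16/15$ for every $m$. The constant in (\ref{21}) therefore cannot be replaced by a factor that tends to one for large networks.

Now append a $2\times2$ checkerboard as a further block. Testing with the function $f=\pm1$ that records its state gives $1-\mu_2\le2/\bra n\ket$. So (\ref{relax}) is optimal up to a constant.
\end{enumerate}

\section{Processes which target degree-degree correlations}

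The correlated directed ensembles of \cite{Roberts} have the form
\[
p(\bc)\propto\prod_{i\to j}w(\vec k_i,\vec k_j),
\]
where $\vec k_i$ is the pair of degrees of node $i$ and the weights $w$ are determined by the desired correlation kernel. Suppose the weights are positive, and let $\kappa$ be the ratio of the largest to the smallest. A move replaces at most three links, so (\ref{twosided}) holds with $e^{J/2}=\kappa^{3/2}$. For kernels with bounded $\kappa$, neglect of the mobility thus understates $p$-values by a bounded factor, for every degree sequence.

For unrestricted kernels the warning in \cite{Roberts} is justified, and (\ref{alpha}) gives the exact order of the worst case. In the split flow ensemble, give the link from source to sink the weight $1/(K(K-1))$ and all other links weight one. Then $e^J=K(K-1)$. Let $\cE$ be the event that this link is present. The uncorrected Metropolis process accepts all moves from graphs in $\cE$, and accepts moves from $\bc_0$ with probability $e^{-J}$. Hence
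\[
p(\cE)=\frac12,\qquad q(\cE)=\frac{2K-3}{K^2+K-3},\qquad\alpha=\frac{2K-2}{K^2+K-3}.
\]
An event of probability one half is reported as arbitrarily rare. As $K\to\infty$,
\[
\frac{p(\cE)}{q(\cE)}\sim\frac1{2\alpha}\sim\frac{e^{J/2}}4 .
\]
So (\ref{alpha}) and the lower bound in (\ref{twosided}) are both attained up to a constant factor.

\section{Conclusion}

We have shown that the spectral radius of a swap graph is within an absolute constant of its minimum degree, for all directed, nondirected and bipartite degree sequences. Mobility bias is therefore asymmetric. For a flat target it can inflate a $p$-value to the order of its square root, and so hide a real effect. It cannot deflate a $p$-value by more than a constant factor, even in dense networks or in the presence of hubs. For a non-flat target it can create an arbitrarily strong spurious signal, but only if the acceptance rate of the process is correspondingly small. That rate is visible in any simulation.

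The bounds concern the stationary measure, and do not account for sampling error or incomplete equilibration. Our constants are also large, and we do not expect them to be close to optimal. For directed graphs the best constant in (\ref{main}) lies between $(1+\sqrt2)/2$ and $2262$, and we have not determined it. Where accurate $p$-values are needed, the corrected processes of \cite{Coolen,Roberts} remain the appropriate tool. The present results limit how wrong a calculation made without them can be.

\appendix

\section{Filling the diagonal of a directed graph}
\label{app}

Here we prove (\ref{fill}). Let $\nu_v$ be the number of moves on $\bb$ that involve node $v$, so that $\sum_v\nu_v=4n_\square(\bb)+3n_\triangle(\bb)$. Each such move creates exactly one link not incident to $v$, and removes exactly one link not incident to $v$.

For each $v$ define two sets of ordered pairs of distinct nodes, both different from $v$:
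\[
\cP_v=\{(i,j):\ i\to v,\ v\to j,\ i\not\to j\},\qquad
\cQ_v=\{(k,l):\ k\not\to v,\ v\not\to l,\ k\to l\}.
\]
The checkerboards of $\bb+\mathbf z$ whose only diagonal position is $(v,v)$ correspond to $\cP_v$ if $z_{vv}=0$, and to $\cQ_v$ if $z_{vv}=1$. We call this set the \emph{selected set} of $v$.

\subsection{One of the two sets is small}

Take $(i,j)\in\cP_v$ and $(k,l)\in\cQ_v$. Necessarily $i\ne k$ and $j\ne l$. At least one of the following cases applies, and each provides a valid move involving $v$:
\begin{itemize}
\item If $i\ne l$ and $i\to l$, replace $i\to l$, $v\to j$ by $i\to j$, $v\to l$.
\item If $i\ne l$ and $i\not\to l$, replace $i\to v$, $k\to l$ by $i\to l$, $k\to v$.
\item If $j\ne k$ and $k\to j$, replace $k\to j$, $i\to v$ by $i\to j$, $k\to v$.
\item If $j\ne k$ and $k\not\to j$, replace $v\to j$, $k\to l$ by $v\to l$, $k\to j$.
\item If $i=l$ and $j=k$, reverse the triangle $i\to v\to j\to i$.
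\end{itemize}
In every case the move creates $i\to j$ or removes $k\to l$. So either every pair in $\cP_v$ is created by some move involving $v$, or every pair in $\cQ_v$ is removed by some such move. Hence
\begin{equation}
\min(|\cP_v|,|\cQ_v|)\le\nu_v .
\label{minPQ}
\end{equation}

\subsection{Choice of the diagonal}

Suppose two nodes $u,v$ have the same in-neighbours and the same out-neighbours outside $\{u,v\}$. We call them \emph{linked twins} if both links between them are present, and \emph{unlinked twins} if both are absent. A node $v$ cannot have both a linked twin $u$ and an unlinked twin $w$, since $v\to u$ would imply $w\to u$, and hence $w\to v$.

\begin{itemize}
\item If $v$ has a linked twin $u$, put $z_{vv}=1$. Any $(k,l)\in\cQ_v$ has $k,l\ne u$ and $u\not\to l$. We can therefore replace $u\to v$, $k\to l$ by $u\to l$, $k\to v$. Thus $|\cQ_v|\le\nu_v$.
\item If $v$ has an unlinked twin $u$, put $z_{vv}=0$. Any $(i,j)\in\cP_v$ has $i,j\ne u$ and $u\to j$. We can therefore replace $i\to v$, $u\to j$ by $i\to j$, $u\to v$. Thus $|\cP_v|\le\nu_v$.
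\item Otherwise choose $z_{vv}$ so that the smaller set in (\ref{minPQ}) is selected.
\end{itemize}
The selected set of every node $v$ now has at most $\nu_v$ elements.

\subsection{Checkerboards with two diagonal positions}

Such a checkerboard has rows and columns $\{u,v\}$, and is of one of two types.

In the first type, $z_{uu}=z_{vv}=0$ and both links between $u$ and $v$ are present. The two nodes are not twins, by our choice of $\mathbf z$. After exchanging their names if necessary, some third node $w$ has $u\to w$, $v\not\to w$, or has $w\to u$, $w\not\to v$. Then $(v,w)$ or $(w,v)$ belongs to $\cP_u$.

In the second type, $z_{uu}=z_{vv}=1$ and both links are absent. Again the nodes are not twins. After exchanging their names if necessary, some third node $w$ has $u\not\to w$, $v\to w$, or has $w\not\to u$, $w\to v$. Then $(v,w)$ or $(w,v)$ belongs to $\cQ_u$.

In both cases $v$ is an entry of a pair in the selected set of $u$. Each pair has two entries, so there are at most $2\sum_u\nu_u$ checkerboards with two diagonal positions. There are at most $\sum_v\nu_v$ with one, and exactly $n_\square(\bb)$ with none. The total is at most
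\[
n_\square(\bb)+3\big(4n_\square(\bb)+3n_\triangle(\bb)\big)\le13\,n(\bb),
\]
which is (\ref{fill}).

\end{document}
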